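# Bounds of Edmonds–Karp Type on the Number of Augmentations in General Linear Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The shortest-path rule of Edmonds and Karp is told only which arcs are empty and which are full, yet it reaches a maximum flow after a number of augmentations polynomial in the size of the network. This paper shows that a rule with these two properties exists for every linear program.

The first part treats the program $\min\{cx : Ax=b,\ x\ge 0\}$, with $d$ equations, $n$ variables and arbitrary real data, by maximal steps along circuits of $A$. We give a deterministic rule that knows $A$ and $c$ but learns nothing about $b$ or $x$ except which variables are zero at each step. From any feasible solution it reaches an optimum, or detects unboundedness, within $O(d^2n^7\log^2 n)$ augmentations. Every augmentation lowers the cost.

The second part withholds $A$ and $c$ as well. We give a deterministic simplex pivot rule that sees only the successive bases and the sets of variables with negative reduced cost. It makes $n^{O(\log n)}$ pivots on every nondegenerate program, and on every program if the lexicographic ratio test is used.

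These bounds count steps, not running time. Both rules remember earlier steps, and no polynomial-time implementation of either is given.

The closest earlier results are those of Natura (2026) on short circuit walks and of Kalai (1992) on short monotone edge paths. Both construct their walks from the complete data. For rules restricted as above, the best published bounds known to us depend on a condition number of $A$ in the first case. In the second case they are randomized and of the form $\exp O(\sqrt{n\log n})$.

**KEY WORDS AND PHRASES:** linear programming, augmenting paths, circuits, pivot rules, analysis of algorithms

## 1. *Augmentation Along Circuits*

**1.1. THE AUGMENTATION METHOD.** Fix a real $d\times n$ matrix $A$ of rank $d$, where $1\le d<n$, and a real cost vector $c$. For $b\in\mathbb R^d$, let $P(b)$ be the problem of minimizing $cx$ subject to $Ax=b$ and $x\ge0$. The *zero set* of a feasible solution $x$ is $Z(x)=\{i : x_i=0\}$.

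A *circuit* is a nonzero vector $g$ with $Ag=0$ whose support is minimal among such vectors. Up to positive multiples there are at most $2^{n+1}$ circuits. We use the following standard fact [20].

> (D) Every vector $w$ with $Aw=0$ is a sum of at most $n$ circuits, each of which has its $i$th coordinate between $0$ and $w_i$, for all $i$.

Relative to a feasible solution $x$, a circuit $g$ is *augmenting* if $cg<0$ and $g_i\ge0$ for all $i\in Z(x)$. Applying (D) to the difference of two feasible solutions shows that $x$ is optimal exactly when it has no augmenting circuit. In particular, optimality depends only on $Z(x)$.

If some circuit has $cg<0$ and $g\ge0$, then every feasible $P(b)$ is unbounded. This can be recognized from $A$ and $c$ alone, so in Section 1 we assume that there is no such circuit. By (D), every feasible $P(b)$ then has an optimal solution.

To *augment* along an augmenting circuit $g$ is to replace $x$ by $x+\alpha g$, with $\alpha$ as large as feasibility allows. The step $\alpha$ is positive and finite. The cost falls, and some variable with $g_i<0$ becomes zero.

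Call a rule for choosing augmenting circuits *blind* if each choice depends only on $A$, $c$, and the zero sets of the solutions obtained so far. A blind rule is never told $b$, the value of a positive variable, or the length of a step.

When a maximum flow problem is written with slack variables, the capacities form $b$, the zero set specifies the residual network, and the augmenting circuits are the augmenting paths. Theorem 1 of Edmonds and Karp [6] thus says that a certain blind rule needs polynomially many augmentations. Canceling a cycle of minimum mean cost is a blind rule with the same property for minimum-cost flows [8].

For general matrices the corresponding rule is steepest descent, which goes back to Bland; see [5]. A bound of $O(n^2d\,\kappa\log(\kappa+n))$ augmentations is known [7], where $\kappa$ is the largest ratio between the absolute values of two nonzero entries of a circuit. No function of $n$ bounds $\kappa$.

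With all the data in hand, much more is known. Natura [19] constructs a monotone circuit walk of length $n+O(d^2\log d)$ to a given optimal vertex. Such a vertex can now be found in strongly polynomial time; see [14], which improves an algorithm of OpenAI. A blind rule, however, knows neither the optimal vertex nor the point at which it stands. We deal with the second difficulty in Section 1.2 and with the first in Section 1.3.

**1.2. A REFINEMENT.** Suppose that we are given a guess $b^*$ at the right-hand side, together with an optimal solution $x^*$ of $P(b^*)$. The current solution $x$ is still seen only through its zero set.

Let $\ell$ be the least positive integer with $2^\ell\ge 32n(n+1)\ell$, and put

$$K=4n(n+1)\ell,\qquad L=nK .$$

Then $\ell=O(\log n)$, $2^\ell\ge 8K$, and $L=O(n^3\log n)$.

The algorithm maintains the set $T$ of variables that have been zero at some time since it began. Given a set $S$ of variables and a number $\Delta>0$, call a circuit $g$ *admissible* if

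$$cg<0,\qquad g_t\ge0\quad(t\in S),\qquad g_t\le \frac{4n}{\Delta}\,x^*_t\,|cg|\quad(t\in T).\tag{1}$$

**ALGORITHM A:** Augmentation Under a Guess

The computation is divided into *stages*. Initially $T=Z(x)$. Whenever an augmentation produces a zero outside $T$, abandon the current stage, replace $T$ by $T\cup Z(x)$, and begin a new stage. A stage consists of the following steps.

(1) If some circuit with $cg<0$ vanishes on $T$, augment along it. (This produces a zero outside $T$, and so ends the stage.)

(2) Otherwise compute
$$\Gamma=\max\{c(z-x^*) : Az=b^*,\ \ 0\le z_t\le Kx^*_t\ \text{ for } t\in T\},$$
where the variables outside $T$ are unrestricted. If $\Gamma=0$, halt.

(3) For $\Delta=2\Gamma,\ \Gamma,\ \dots,\ 2\Gamma/2^{\ell-1}$ in turn, perform a *phase* of $4n$ *rounds*. A round begins by setting $S=Z(x)$. Then, as long as an admissible circuit exists, it augments along the first one in some fixed order and replaces $S$ by $S\cup Z(x)$.

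(4) Halt.

The maximum in Step (2) is nonnegative, since $z=x^*$ is allowed. It is finite, because a direction of unboundedness would vanish on $T$, and (D) applied to its negative would supply a circuit for Step (1). Both $S$ and $T$ contain the current zero set, so every circuit used is augmenting.

**THEOREM 1.** *Started from any feasible solution of any $P(b)$, Algorithm A makes at most $L$ augmentations. If $b=b^*$, it halts at an optimal solution.*

The first assertion is a matter of counting. There are at most $n+1$ stages. Each augmentation in a round makes a variable outside $S$ zero, so a round has at most $n$ augmentations. A stage therefore has at most $4n^2\ell$, and the total is at most $L$.

For the second assertion, assume for the rest of this section that $b=b^*$. In a stage that reaches Step (3), let $z$ attain the maximum $\Gamma$, and define

$$y=x^*-\frac{z-x^*}{2K},\qquad G(x)=c(x-y).$$

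The point $y$ lies a little beyond the optimum. It satisfies $Ay=b$ and

$$\tfrac12x^*_t\le y_t\le 2x^*_t\qquad(t\in T),\tag{2}$$

although it may be negative outside $T$. For every feasible $x$,

$$G(x)=c(x-x^*)+\frac{\Gamma}{2K}\ \ge\ \frac{\Gamma}{2K}.\tag{3}$$

**LEMMA 1.** *If $G(x)\le\Delta$ when a phase begins, and the phase is completed, then $G(x)\le\Delta/2$ when it ends.*

**LEMMA 2.** *When any stage begins, $x_t\le Kx^*_t$ for all $t\in T$.*

These two lemmas yield the theorem. Consider the last stage, which necessarily reaches Step (2). By Lemma 2 its initial solution $x$ is one of the vectors allowed in the definition of $\Gamma$, so $c(x-x^*)\le\Gamma$. If $\Gamma=0$, then $x$ is optimal.

Suppose that $\Gamma>0$. Then initially $G(x)\le2\Gamma$. Since the stage is the last, all $\ell$ phases are completed. By Lemma 1 the final solution has

$$G(x)\le \frac{2\Gamma}{2^{\ell}}\le\frac{\Gamma}{4K},$$

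contrary to (3). This proves Theorem 1.

Both lemmas rest on the following observation.

**PROPOSITION 1.** *If the cost falls by $\delta$ during consecutive augmentations of one phase, then each $x_t$ with $t\in T$ rises during them by at most $4n\,x^*_t\,\delta/\Delta$.*

PROOF. A step $\alpha g$ lowers the cost by $\alpha|cg|$ and changes $x_t$ by $\alpha g_t$. Multiply the last inequality of (1) by $\alpha$ and sum over the steps. ‖

PROOF OF LEMMA 1. Suppose that $G(x)>\Delta/2$ at the end of the phase, and hence throughout it. Consider the solution $x$ at the end of any round. The stage has not been abandoned, so $S\subseteq T$. We claim that $x_t>y_t$ for some $t\in S$.

If not, apply (D) to $y-x$. One of the circuits obtained, say $g$, has

$$-cg\ \ge\ G(x)/n\ >\ \Delta/(2n).$$

It is nonnegative on $S$, because $y-x$ is. For $t\in T$ we have, by (2),

$$g_t\le\max(0,\,y_t-x_t)\le y_t\le2x^*_t\le\frac{4n}{\Delta}\,x^*_t\,|cg| .$$

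Thus $g$ is admissible, and the round could not have ended. This proves the claim.

The variable $t$ given by the claim belongs to $S$, so it was zero at some moment of the round. Let $\delta$ be the fall in cost during the round. By (2) and Proposition 1,

$$\tfrac12x^*_t\le y_t<x_t\le 4n\,x^*_t\,\delta/\Delta .$$

This forces $x^*_t>0$ and $\delta>\Delta/(8n)$. The $4n$ rounds therefore lower $G$ by more than $\Delta/2$. Since $G\le\Delta$ at the start, we have a contradiction. ‖

PROOF OF LEMMA 2. We use induction on the stages. Suppose that the assertion held at the beginning of every earlier stage. Then each earlier stage that reached Step (3) began with $G(x)\le2\Gamma$, and by Lemma 1 each of its phases began with $G(x)\le\Delta$.

Since $G$ stays positive, the cost fell by at most $\Delta$ in such a phase, whether or not the phase was completed. By Proposition 1, the phase raised each variable $t$ then in $T$ by at most $4nx^*_t$.

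A variable is zero when it joins $T$, and Step (1) never changes it afterward. There have been at most $(n+1)\ell$ phases. Hence $x_t\le4n(n+1)\ell\,x^*_t=Kx^*_t$. ‖

Three devices in this argument are borrowed. Keeping certain variables below a polynomial multiple of their optimal values comes from Dadush, Koh, Natura and Végh [3] and from Natura [19]. Forcing a new variable to zero by extrapolation is also Natura's idea, though he extrapolates from two known iterates. The halving of $\Delta$ is a form of the scaling method of [6]. What is added here is a way to combine them without knowing any iterate.

**1.3. A SECOND REFINEMENT.** We now dispense with the need for a correct guess.

**THEOREM 2.** *For every real $d\times n$ matrix $A$ of rank $d$ and every real $c$, there is a deterministic blind rule with the following property. For every $b$ and every initial feasible solution of $P(b)$, the rule either reports correctly that $P(b)$ is unbounded or reaches an optimal solution within $O(d^2n^7\log^2n)$ augmentations.*

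The unbounded case was settled in Section 1.1. Otherwise the rule runs Algorithm A repeatedly, each time continuing from the solution at which the previous run stopped. We shall see that a failed run confines $b$ to a convex set that misses the guess.

A *record* is a sequence

$$\sigma=(Z_0,\,g^1,Z_1,\,\dots,\,g^k,Z_k),\qquad 0\le k\le L,$$

of the zero sets and circuits occurring in some $k$ consecutive augmentations, for some right-hand side. Let $D(\sigma)$ be the set of all $b$ such that $\sigma$ is produced from at least one feasible solution of $P(b)$. Call two right-hand sides *equivalent* if they belong to exactly the same sets $D(\sigma)$.

**LEMMA 3.** *Each set $D(\sigma)$ is convex, and the number $N$ of equivalence classes is $2^{O(dnL)}$.*

**LEMMA 4.** *If Algorithm A, run under the guess $b^*$, produces the record $\sigma$ and halts at a nonoptimal solution, then $b^*\notin D(\sigma)$.*

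Call a point *central* for a finite nonempty set $X\subseteq\mathbb R^d$ if it lies in the convex hull of every subset of $X$ having more than $\frac{d}{d+1}|X|$ elements. Any $d+1$ such subsets have a common element, so a central point exists by Helly's theorem.

**ALGORITHM B:** Blind Augmentation

(1) Form a set $X$ by choosing one feasible right-hand side from each equivalence class that contains one.

(2) Choose a point $b^*$ central for $X$, and an optimal solution $x^*$ of $P(b^*)$.

(3) Run Algorithm A under this guess from the current solution, and let $\sigma$ be the record of the run.

(4) If the final zero set admits no augmenting circuit, halt. Otherwise replace $X$ by $X\cap D(\sigma)$ and go to (2).

The feasible right-hand sides form a convex cone, so $P(b^*)$ is feasible in Step (2). All choices can be fixed in advance as functions of $A$, $c$ and the observed zero sets. The rule is therefore blind and deterministic.

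To prove Theorem 2, observe that the true $b$ lies in $D(\sigma)$ for every record $\sigma$ obtained. The representative of its class thus stays in $X$, and $X$ is never empty.

After a failed run, $D(\sigma)$ is convex and misses the central point, by Lemmas 3 and 4. It follows that

$$|X\cap D(\sigma)|\le\frac{d}{d+1}\,|X| .$$

There are consequently at most $(d+1)\ln N$ failed runs. The number of augmentations is at most

$$L\,\bigl(1+(d+1)\ln N\bigr)=O(d^2nL^2)=O(d^2n^7\log^2n),$$

as asserted.

The proof of Lemma 3 needs a fact about linear inequalities.

**PROPOSITION 2.** *Consider a system of $p$ inequalities*
$$Cu\ge Eb,\qquad C'u>E'b$$
*in the unknown $u$. The set of $b$ for which it is solvable is convex. Membership in this set is determined by the signs at $b$ of at most $2^p$ linear forms.*

PROOF. The set is a projection of a convex set. Let $M$ be the cone of pairs $(\lambda,\lambda')\ge0$ with $\lambda C+\lambda'C'=0$, and call $(\lambda E+\lambda'E')b$ the *value* of such a pair. By Motzkin's transposition theorem [21], the system is unsolvable exactly when some pair in $M$ either has positive value, or has value zero and $\lambda'\ne0$.

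If a nonnegative combination of generators of $M$ has this property, then so does one of the generators. The cone $M$ is generated by its extreme rays. These have distinct supports, so there are at most $2^p$ of them, and their values are the required forms. ‖

PROOF OF LEMMA 3. We claim that $b\in D(\sigma)$ exactly when there are a vector $x$ and positive numbers $\alpha_1,\dots,\alpha_k$ such that $Ax=b$ and, for $j=0,\dots,k$, the vector

$$x+\alpha_1g^1+\cdots+\alpha_jg^j$$

is zero on $Z_j$ and positive elsewhere. Necessity is clear. For sufficiency, note that $Z_j$ contains an index at which $g^j$ is negative, because $\sigma$ is a record. Hence $\alpha_j$ is the maximal feasible step.

These conditions form a system of $O(nL)$ weak and strict inequalities, to which Proposition 2 applies. In particular $D(\sigma)$ is convex.

There are at most $(L+1)2^n(2^{2n+1})^L$ records. Membership in all the sets $D(\sigma)$ is therefore determined by the signs of $m=2^{O(nL)}$ linear forms on $\mathbb R^d$. Such forms have at most $(2m+1)^d$ sign patterns. This follows by induction, since adding a nonzero form increases the number of patterns by at most twice the number occurring on its kernel. Thus $N=2^{O(dnL)}$. ‖

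PROOF OF LEMMA 4. Suppose that $b^*\in D(\sigma)$, and let $x'$ be a feasible solution of $P(b^*)$ that produces $\sigma$. The choices of Algorithm A depend only on the guess and on zero sets. Started at $x'$, it therefore produces $\sigma$ and halts. By Theorem 1 it halts at an optimal solution, so the last zero set of $\sigma$ admits no augmenting circuit. The original run then also ended at an optimal solution, contrary to hypothesis. ‖

Guessing a central point of the surviving candidates is a known method for learning linear inequalities from counterexamples [16, 2]. It applies here because $D(\sigma)$ allows an arbitrary initial solution. The number of classes then depends on the length of one run, and not on the length of the whole computation.

Theorem 2 covers flows with gains and multicommodity flows, where capacities and supplies occur only in $b$. For ordinary networks its bound is much weaker than those of [6] and [8]. When $A$ and $c$ are rational, each choice of Algorithm B is a finite computation, but $X$ may be exponentially large. We do not know whether a polynomial bound in $n$ can be attained by a blind rule computable in polynomial time, or by one that uses only the current zero set.

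## 2. *Augmentation Along Edges*

**2.1. THE SIMPLEX METHOD.** The rule of Section 1 uses the numerical entries of $A$. We now consider rules that are given no numerical data at all.

A program is *nondegenerate* if all basic variables are positive at every feasible basis. At a feasible basis $B$, let $I(B)$ be the set of nonbasic variables with negative reduced cost, and call the pair $(B,I(B))$ the *report*. If $I(B)$ is empty, $B$ is optimal. Otherwise a *pivot* consists of choosing an entering variable $j\in I(B)$. Its result is either the report at the next basis, whose cost is strictly smaller, or the report "unbounded."

Call a pivot rule *combinatorial* if its choices depend only on $n$, $d$ and the reports received so far. The least-index rule is of this kind. So, apart from their use of randomness, are the random-facet rules that originate with Kalai [12] and with Matoušek, Sharir and Welzl [18]. These make $\exp O(\sqrt{n\log n})$ pivots in expectation. We know of no earlier subexponential bound for a deterministic combinatorial rule.

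Monotone edge paths of quasi-polynomial length always exist [11, 13]. The proof of this fact, however, inspects parts of the polyhedron that the path never visits and compares their costs.

Put

$$H=1+\lfloor\log_{3/2}n\rfloor,\qquad Q=2^H\binom{n-d+H}{H}\le(2n)^H .$$

**THEOREM 3.** *There is a deterministic combinatorial pivot rule under which the simplex method, started at any feasible basis of any nondegenerate program with $d$ equations and $n$ variables, stops after $O(n^3Q)=n^{O(\log n)}$ pivots.*

The bound also holds for degenerate programs when the leaving variable is chosen by the lexicographic ratio test [4]. Such a run coincides with a run on a nondegenerate program obtained by perturbing $b$.

**2.2. A HALVING METHOD.** The *type* of a nondegenerate program is the list of its feasible bases $B$ together with their sets $I(B)$.

**LEMMA 5.** *The type of a program determines the result of every pivot. For given $n$ and $d$ there are $2^{O(n^3)}$ types.*

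At any moment of the computation, let $Y$ be the set of types consistent with all pivots and reports so far. It contains the true type.

An *itinerary* is a finite sequence of entering variables, each followed by a report, beginning at the current basis. Its *length* is its number of pivots. A type *follows* an itinerary if those entering variables produce those reports. An itinerary is *likely* if more than half of the types in $Y$ follow it. It is *terminal* if it ends with the report "unbounded" or at a basis $B$ with $I(B)$ empty.

The empty itinerary is likely, and so is every initial segment of a likely itinerary. Moreover, any two likely itineraries are followed by a common type.

**LEMMA 6.** *At least one of the following exists:*

*(i) a likely terminal itinerary of length at most $Q$;*

*(ii) a likely itinerary of length less than $Q$, ending at a basis $B$, and a variable $j\in I(B)$, such that no result of entering $j$ extends it to a likely itinerary.*

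**ALGORITHM C:** Pivoting by Majority

Repeat the following steps, halting as soon as a report shows optimality or unboundedness.

(1) Take the first itinerary, in some fixed order, of one of the two kinds in Lemma 6.

(2) Perform its pivots, breaking off if a report differs from the one listed.

(3) If no report differed and the itinerary is of kind (ii), enter $j$.

(4) Delete from $Y$ the types inconsistent with the new reports.

We can now prove Theorem 3. One repetition makes at most $Q$ pivots. If a report differs in Step (2), all types following the itinerary are deleted, and they are more than half of $Y$. If none differs and the itinerary is of kind (i), the computation ends. If none differs and it is of kind (ii), the itinerary actually traversed is not likely, so at most half of $Y$ survives.

Since $Y$ is never empty, Lemma 5 allows only $O(n^3)$ repetitions, and the theorem follows.

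Predicting by majority is the halving algorithm of learning theory [15]. For its use when the majority answers need not come from any single candidate, see [10]. The count in Lemma 5 uses the method by which Goodman and Pollack [9] and Alon [1] counted polytopes.

PROOF OF LEMMA 5. Raising $x_j$ from the basic solution of $B$ moves along a ray. If $B-i+j$ is a feasible basis, its basic solution lies on this ray and has $x_i=0$, so it is the last feasible point of the ray. By nondegeneracy there is at most one such $i$. There is none exactly when the whole ray is feasible. This proves the first assertion.

Basic values and reduced costs are quotients of minors of

$$\begin{pmatrix}A&b\\ c&0\end{pmatrix},$$

so the signs of the minors determine the type. They are at most $2^{2n+2}$ polynomials of degree at most $n+1$ in at most $(n+1)^2$ variables. Now $m$ real polynomials of degree at most $k$ in $v$ variables, where $m\ge v\ge2$, have at most $(50km/v)^v$ sign patterns [17, Theorem 6.2.1]. This gives $2^{O(n^3)}$ types. ‖

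**2.3. SHORT ITINERARIES.** It remains to prove Lemma 6. The likely itineraries need not all be followed by one program, so the known bounds on monotone paths do not apply to them. We adapt Kalai's recursion [11] so that it uses only two itineraries at a time.

Suppose that neither (i) nor (ii) exists. Then every likely itinerary of length at most $Q$ ends at a basis $B$ with $I(B)$ nonempty. If its length is less than $Q$, every $j\in I(B)$ extends it to a likely itinerary.

Let $\sigma$ be a likely itinerary, and let $J$ be a set of variables that are nonbasic at its end. A *$J$-extension* of $\sigma$ is a likely itinerary that continues $\sigma$, by zero or more pivots, without entering any variable of $J$. It is *$J$-final* if its last basis $B$ has $I(B)\subseteq J$.

Let $W(\sigma,J,r)$ be the set of variables that leave the basis during the added pivots of some $J$-extension having at most $r$ added pivots. Finally, put

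$$F(e,h)=2^h\binom{e+h}{h}.$$

For $e,h\ge1$, Pascal's identity gives

$$F(e,h)=2F(e,h-1)+F(e-1,h).\tag{4}$$

**PROPOSITION 3.** *Suppose that neither (i) nor (ii) exists. Let $|J|=n-d-e$, let $\sigma$ have length at most $Q-F(e,h)$, and assume that*
$$|W(\sigma,J,F(e,h))|<(3/2)^h .$$
*Then $\sigma$ has a $J$-final $J$-extension with at most $F(e,h)$ added pivots.*

Apply this with $\sigma$ and $J$ empty, $e=n-d$ and $h=H$. The hypotheses hold because $Q=F(n-d,H)$ and $n<(3/2)^H$. We obtain a likely terminal itinerary of length at most $Q$. This contradiction proves Lemma 6.

PROOF OF PROPOSITION 3. We use induction on $e+h$. If $e=0$, every nonbasic variable is in $J$, so $\sigma$ itself is $J$-final. If $h=0$, then $W(\sigma,J,1)$ is empty. A variable of $I(B)$ outside $J$ would give a one-pivot $J$-extension, in which some variable leaves. Hence $\sigma$ is again $J$-final.

Now let $e,h\ge1$, and write

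$$r=F(e,h-1),\qquad q=F(e-1,h),$$
$$U=W(\sigma,J,2r+q),\qquad S=W(\sigma,J,r).$$

By (4) and the hypothesis, $|U|<(3/2)^h$. If $|S|<(3/2)^{h-1}$, the case $(e,h-1)$ applies to $\sigma$ and we are finished. Assume therefore that $|S|\ge(3/2)^{h-1}$.

For each $i\in S$, choose a $J$-extension $\sigma_i$ of $\sigma$, with at most $r$ added pivots, whose last pivot removes $i$ from the basis. Then $i\notin J$, and all variables of $J+i$ are nonbasic at the end of $\sigma_i$. Also $W(\sigma_i,J+i,q)\subseteq U$. By the case $(e-1,h)$, the itinerary $\sigma_i$ has a $(J+i)$-final $(J+i)$-extension $\tau_i$ with at most $q$ added pivots. Put

$$S_i=W(\tau_i,J,r)\subseteq U .$$

We claim that

$$\text{there are no } i,k\in S,\text{ equal or not, with } k\in S_i \text{ and } i\in S_k.\tag{5}$$

Suppose otherwise. Let $\rho$ be a proper $J$-extension of $\tau_i$ whose last pivot removes $k$, and let $\rho'$ be a proper $J$-extension of $\tau_k$ whose last pivot removes $i$. Both are likely, so some nondegenerate program follows both. Write $\operatorname{val}$ for the cost, in that program, at the end of an itinerary.

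Pivots lower the cost, so $\operatorname{val}(\rho)<\operatorname{val}(\tau_i)$. At the end of $\tau_k$, every variable outside $J+k$ has nonnegative reduced cost. Hence no feasible solution vanishing on $J+k$ costs less than $\operatorname{val}(\tau_k)$. The solution at the end of $\rho$ does vanish on $J+k$. Therefore

$$\operatorname{val}(\tau_k)\le\operatorname{val}(\rho)<\operatorname{val}(\tau_i).$$

The same argument with $\rho'$ gives $\operatorname{val}(\tau_i)<\operatorname{val}(\tau_k)$. This is impossible, and (5) is proved.

By (5), $\sum_{i\in S}|S_i\cap S|\le\binom{|S|}{2}$. Hence some $i\in S$ has $|S\setminus S_i|>|S|/2$. Both $S$ and $S_i$ lie in $U$, so for this $i$,

$$|S_i|\le|U|-|S\setminus S_i|<\left(\tfrac32\right)^h-\tfrac12\left(\tfrac32\right)^{h-1}=\left(\tfrac32\right)^{h-1}.$$

The length of $\tau_i$ is at most $Q-r$. The case $(e,h-1)$ therefore gives a $J$-final $J$-extension of $\tau_i$ with at most $r$ added pivots. Altogether we have added at most $r+q+r=F(e,h)$ pivots to $\sigma$. ‖

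This completes the proof of Theorem 3.

The types can be listed by a decision procedure for the real numbers, so Algorithm C is computable. Its work between pivots is bounded by a function of $n$ alone, but as described that function is at least exponential.

Theorem 3 shows that no lower bound exceeding $n^{O(\log n)}$ pivots can hold for all combinatorial rules with unrestricted memory and computation. On the other hand, each run traces a monotone edge path. A polynomial bound in Theorem 3 would therefore give a polynomial bound on the lengths of shortest monotone paths in nondegenerate programs.
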